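# The Spectrum of Finite-Width Neural Tangent Kernels Beyond Perturbation Theory

Claude

*Autonomous unpublished manuscript*

## Abstract

The mean neural tangent kernel (NTK) of a network of width $n$ has an expansion in $1/n$ whose coefficients can be computed from Feynman diagrams. This expansion approximates every entry of the kernel. We determine how much of the spectrum it captures. For GeLU and erf networks with $L\ge3$ layers, we prove upper and lower bounds on the eigenvalues of the exact mean NTK, jointly in the width $n$ and the frequency $k$. Their negative logarithm is of order
$$\min\{k,\ (k^2\log n)^{1/3},\ (k^2n^{L-3}\log n)^{1/L}\},$$
up to a logarithmic factor near $k=n^{3/2}$ and up to constants elsewhere. As a consequence, the expansion to order $m$ has vanishing relative error below a frequency of order $(m+1)^{3/2}\log n$. Above a constant multiple of this frequency, it captures a vanishing fraction of the true eigenvalues. All coefficients of the expansion are analytic, but the kernel is not analytic at any width $n\ge2$, and its smoothness depends on the depth. We also obtain matching bounds for tanh, sigmoid and Swish.

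## 1 Introduction

The NTK of a network $f$ is the inner product $\nabla f(x)\cdot\nabla f(x')$ of its parameter gradients (Jacot et al., 2018). Many of its uses depend on its eigenvalues, which set the speed at which each frequency is learned and determine the associated function space. Kernel predictions involve an inverse Gram matrix, so small eigenvalues have to be known to relative accuracy.

At infinite width, the NTK is deterministic. At finite width, its mean $\Theta_n$ has an expansion
$$\Theta_n\sim\Theta^{\{0\}}+n^{-1}\Theta^{\{1\}}+n^{-2}\Theta^{\{2\}}+\cdots .$$
Guillen, Misof and Gerken (2025) give Feynman rules for all orders of this expansion and derive a recursion for $\Theta^{\{1\}}$. For a four-layer GeLU network, they find that the corrected entries agree with sampled ones from about $n=20$. It is natural to ask whether this entrywise accuracy can be improved to spectral accuracy.

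In this article, we find the extent to which it can. An entrywise error of order $n^{-m-1}$ determines all eigenvalues that are much larger than $n^{-m-1}$. We show that the resulting range of frequencies cannot be extended by more than a constant factor. To do so, we bound the spectrum of the exact kernel $\Theta_n$ from both sides.

The paper makes three contributions.

- We determine the eigenvalue decay of $\Theta_n$ for GeLU-type activations (Theorem 2) and for tanh, sigmoid and Swish (Theorem 5). For GeLU, the exponential decay of the infinite-width kernel already ends at $k\asymp\log n$.
- We prove that the expansion to order $m$ loses spectral accuracy at $k\asymp(m+1)^{3/2}\log n$, with constants independent of $m$ (Theorem 6). The failure is visible in a Gram matrix of that many inputs.
- We show that at fixed width the eigenvalues are $\exp(-\psi)$ with $\psi\asymp k^{2/L}$. It follows that for $L\ge4$ the series in $1/n$ cannot converge uniformly to the kernel at all large widths (Theorem 8).

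## 2 Related Work

Expansions in $1/n$ were developed by Yaida (2020), Dyer and Gur-Ari (2020) and Roberts, Yaida and Hanin (2022). Diagrammatic rules for preactivations are due to Banta et al. (2024), and those for the NTK to Guillen et al. (2025). Hanin (2024) proved expansions to all orders, and Nica and Ortmann (2026) bounded the error of the first correction in total variation. These results concern a fixed finite set of inputs.

At infinite width, the eigenvalue decay of the ReLU NTK does not depend on the depth (Bietti and Bach, 2021; Chen and Xu, 2021). Holzmüller and Schölpple (2026) extended this to many activations of finite smoothness. For smooth non-polynomial activations such as GeLU, their theorem gives decay faster than any power. Murray et al. (2023) obtained upper bounds for shallow networks with tanh and Gaussian activations. Di Lillo et al. (2024) studied how the infinite-width power spectrum changes with depth.

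At finite width, unit distributions acquire heavier tails with depth (Vladimirova et al., 2019). Zavatone-Veth and Pehlevan (2021) observed that perturbative corrections miss these tails, which is the closest precedent for our depth-dependent regime. Lu and Shafto (2022) computed finite-width kernel corrections for trigonometric networks. We are not aware of earlier two-sided bounds on the spectrum of the finite-width mean NTK of deep smooth networks, or of a bound on the spectral range of the $1/n$ expansion.

## 3 Finite-Width Corrections and the NTK Spectrum

Fix $d\ge2$ and $L\ge3$. We consider a bias-free MLP with $L-1$ hidden layers of width $n\ge2$, inputs $x\in S^{d-1}$ and a scalar output:
$$a^{(0)}=x,\qquad z^{(\ell)}=W^{(\ell)}a^{(\ell-1)},\qquad a^{(\ell)}=\sigma(z^{(\ell)})/\sqrt n,\qquad f=z^{(L)} .$$
The weights are independent, with $W^{(\ell)}_{ij}\sim\mathcal N(0,C_W^{(\ell)})$ for arbitrary fixed $C_W^{(\ell)}>0$. This is the parametrization of Guillen et al. (2025), with the first-layer normalization absorbed into $x$. The mean NTK
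$$\Theta_n(t)=\mathbb E[\nabla f(x)\cdot\nabla f(x')]$$
depends only on the angle $t$ between the inputs. We regard it as an even $2\pi$-periodic function.

Except in Theorem 5, we assume the following.

**Condition (G).** The function $\sigma$ is entire and real on $\mathbb R$, and there are $\alpha,\beta>0$ such that
$$|\sigma'(u+iv)|\le\beta e^{\beta v^2}\ \ \text{for all }u,v\in\mathbb R,\qquad \max_{|s|=v}|\sigma(s)|\ge e^{\alpha v^2}\ \ \text{for large }v .$$

Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function. GeLU, $\sigma(z)=z\Phi(z)$, satisfies (G), because $|\varphi(u+iv)|=\varphi(u)e^{v^2/2}$ and $|\sigma(iv)|\ge(e^{v^2/2}-1)/\sqrt{2\pi}$. So do erf and $e^{-z^2}$.

Positive constants $c,C$ may change from line to line. They depend only on $\sigma$, $L$, $d$, the variances and the parameter $\varepsilon$ below. A subscript indicates a further dependence. We write $\asymp$ for equality up to such constants.

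**Proposition 1.** *There are continuous functions $\Theta^{\{m\}}$ such that, for every $m\ge0$,*
$$\|\Theta_n-\Theta_n^{\le m}\|_\infty\le C_mn^{-m-1},\qquad \Theta_n^{\le m}=\sum_{i=0}^m n^{-i}\Theta^{\{i\}} .$$

*Proof.* See Appendix A, which adapts the argument of Hanin (2024). ∎

The coefficients are unique. Thus $\Theta^{\{0\}}$ is the infinite-width NTK, and $\Theta^{\{1\}}$ is the correction studied by Guillen et al. The proposition also gives $\Theta_n(0)\le C$.

For a continuous function $G$ of the angle, let $\lambda_k[G]$ be the eigenvalue of its integral operator on spherical harmonics of degree $k$. We use the uniform probability measure, so $|\lambda_k[G]|\le\|G\|_\infty$. For $d=2$ these are the Fourier coefficients of $G$. Eigenvalues of one parity can vanish, as they do for erf, so we work with
$$\Lambda_k[G]=\lambda_k[G]+\lambda_{k+1}[G].$$
We write $\lambda_k(n)$ and $\Lambda_k(n)$ when $G=\Theta_n$.

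We need two classical facts. First, Mercer's expansion reads
$$\Theta_n(t)=\sum_{j\ge0}N_j\lambda_j(n)P_j(\cos t),\tag{1}$$
where $\lambda_j(n)\ge0$, the multiplicities satisfy $N_j\le C(1+j)^{d-2}$, and $P_j$ has degree $j$ with $|P_j|\le P_j(1)=1$ on $[-1,1]$.

Second, $\Theta_n$ does not depend on $d$, so it is positive definite on every sphere. By Schoenberg (1942), it is a power series in $\cos t$ with nonnegative coefficients. For $\cos^qt$, the eigenvalue $\lambda_k$ vanishes unless $q-k$ is even and nonnegative, and then $\lambda_{k+2}/\lambda_k=(q-k)/(q+k+d)$ (Azevedo and Menegatto, 2015). Hence
$$\sup_{j\ge k}\lambda_j(n)\le\Lambda_k(n).\tag{2}$$

## 4 Eigenvalue Decay at Finite Width

Define
$$\psi(k,n)=\min\{k,\ (k^2\log n)^{1/3},\ (k^2n^{L-3}\log n)^{1/L}\}.$$
The minimum passes from the first term to the second at $k=\log n$, and to the third at $k=n^{3/2}/\sqrt{\log n}$.

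**Theorem 2.** *Assume (G) and fix $\varepsilon>0$. Let $n\ge2$ and $k\ge1$. If $L=3$ or $k\notin(n^{3/2-\varepsilon},n^{3/2+\varepsilon})$, then*
$$c\,e^{-C\psi(k,n)}\le\Lambda_k(n)\le C\,e^{-c\psi(k,n)} .$$
*In the remaining window, the same bounds hold with $\psi$ multiplied by $(\log n)^{1/3}$ on the left and divided by $(\log n)^{1/3}$ on the right.*

The rates have a heuristic explanation. One neuron enters the next layer with a weight of size $n^{-1/2}$, so its $q$-th power enters the kernel with a factor of about $n^{-q}$. The kernel of $\sigma^q$ has eigenvalues of about $e^{-ck/\sqrt q}$. Minimizing $q\log n+k/\sqrt q$ gives the second rate. Once this cost exceeds $n$, large deviations of entire layers contribute as well, which gives the third rate.

The proof rests on two estimates. For $B\ge1$, put $r(B)=\log n$ if $L=3$, and $r(B)=\min\{\log n,\,1+|\log(B/n)|\}$ if $L\ge4$. Define
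$$\kappa(B)^2=B^2+\frac{B^3(1+B/n)^{L-3}}{\log n},\qquad \kappa_+(B)^2=B^2+\frac{B^3(1+B/n)^{L-3}}{r(B)} .$$

**Proposition 3.** *If $B\ge1$ and $k\ge C\kappa_+(B)$, then $\lambda_k(n)\le Ce^{-B}$. Moreover, for all $k$ and $m$,*
$$|\lambda_k[\Theta^{\{m\}}]|\le C_m\exp\big(-ck/\sqrt{m+1}\big).\tag{3}$$

*Proof.* See Appendix B. ∎

**Proposition 4.** *Let $\mu_p=|\Theta_n^{(2p)}(0)|$. For every $n\ge2$ and $B\ge1$, there is an integer $p\in[B,CB]$ with $\mu_p\ge(c\kappa(B))^{2p}$.*

*Proof.* See Appendix C. ∎

*Proof of Theorem 2.* We have $\kappa\le\kappa_+\le C\sqrt{\log n}\,\kappa$ and $\kappa_+(1)\le C$. For $s\ge1$, the ratio $r(sB)/r(B)$ lies in $[1/s,s]$. Therefore
$$s\kappa(B)\le\kappa(sB)\le s^L\kappa(B),\qquad s\kappa_+(B)\le\kappa_+(sB)\le s^L\kappa_+(B).\tag{4}$$
Since $\psi\ge c$, we may replace $\psi$ by $\max\{1,\psi\}$. The definitions then give $\kappa(\psi)\asymp k$. Outside the window, either $\psi\le Cn^{1-\varepsilon/2}$ or $\psi\ge cn^{1+2\varepsilon/L}$. In both cases, and always when $L=3$, we get $r(\psi)\asymp\log n$ and $\kappa_+(\psi)\asymp k$.

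For the upper bound, apply Proposition 3 with $B=c\psi$. Inside the window, take $B=c\psi/(\log n)^{1/3}$ and use $\kappa_+(B)^2\le CB^3(1+B/n)^{L-3}$. If the chosen $B$ is below 1, the bound $\Lambda_k(n)\le C$ suffices.

For the lower bound, we first show that for every integer $p\ge1$,
$$S_p:=\sum_jN_j\lambda_j(n)^{1/2}j^{2p}\le(C\kappa_+(p))^{2p}.\tag{5}$$
The terms with $j<C\kappa_+(1)$ contribute at most $C^p$. By Proposition 3, the block $C\kappa_+(i)\le j<C\kappa_+(i+1)$ contributes at most $Ce^{-i/2}(C\kappa_+(i+1))^{2p+d-1}$. By (4), $\kappa_+(i+1)\le(1+i/p)^L\kappa_+(p)$. Furthermore,
$$(1+i/p)^{L(2p+d-1)}\le C^pe^{i/4},\qquad \kappa_+(p)^{d-1}\le C^p .$$
Summing over $i\ge1$ proves (5).

Take $B=C\psi$ with $C$ large, and let $p$ be given by Proposition 4. By (4) we can ensure that $\Theta_n(0)k^{2p}\le\mu_p/2$. Bernstein's inequality bounds the $2p$-th derivative of $P_j(\cos t)$ by $j^{2p}$. Hence (1) and (2) give
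$$\mu_p\le\sum_jN_j\lambda_j(n)j^{2p}\le\Theta_n(0)k^{2p}+\Lambda_k(n)^{1/2}S_p .$$
It follows that
$$\Lambda_k(n)\ge\Big(\frac{\mu_p}{2S_p}\Big)^2\ge\Big(\frac{c\,\kappa(\psi)}{\kappa_+(\psi)}\Big)^{C\psi}.$$
The ratio $\kappa(\psi)/\kappa_+(\psi)$ is at least $c$ in the main case, and at least $c/\sqrt{\log n}$ in the window. This proves both lower bounds. ∎

The same method applies to common activations with poles. For these, the bounds match at all frequencies.

**Theorem 5.** *Let $\sigma$ be tanh, the sigmoid or Swish. Then $ce^{-C\psi'}\le\Lambda_k(n)\le Ce^{-c\psi'}$ for all $n\ge2$ and $k\ge1$, where*
$$\psi'=\min\{k^{2/3},\ (k^2n^{L-2})^{1/(L+1)}\}.$$

*Proof.* See Appendix D. ∎

## 5 Applications

We give three applications of Theorem 2, which we use with $\varepsilon=1/2$. Condition (G) is assumed throughout.

### 5.1 Spectral Range of the $1/n$ Expansion

**Theorem 6.** *There are $c_*,C_*>0$, independent of $m$, with the following property. For every $m\ge0$ and all $n\ge n_0(m)$,*
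$$\Big|\frac{\Lambda_k[\Theta_n^{\le m}]}{\Lambda_k(n)}-1\Big|\le C_mn^{-(m+1)/2}\qquad\text{if }1\le k\le c_*(m+1)^{3/2}\log n,$$
$$\frac{|\Lambda_k[\Theta_n^{\le m}]|}{\Lambda_k(n)}\le C_mn^{-(m+1)/2}\qquad\text{if }k\ge C_*(m+1)^{3/2}\log n .$$

*Proof.* Write $M=m+1$. In the first range we have $k\le n$ for large $n$. If $c_*$ is small, Theorem 2 gives
$$\Lambda_k(n)\ge c\exp\big(-C(k^2\log n)^{1/3}\big)\ge cn^{-M/2}.\tag{6}$$
The first claim follows from Proposition 1.

In the second range, (3) bounds the numerator by $C_me^{-c_1k/\sqrt M}$ with $c_1$ independent of $m$. If $k\le n$ and $C_*$ is large, then $C(k^2\log n)^{1/3}\le c_1k/(2\sqrt M)$. If $k>n$, the exponent in the lower bound of Theorem 2 is at most $C(k\log k)^{2/3}$, which obeys the same bound for large $n$. So the ratio is at most $C_me^{-c_1k/(2\sqrt M)}$. This is at most $C_mn^{-M/2}$ when $C_*\ge1/c_1$. ∎

Thus, at a fixed order $m$, relative accuracy at frequency $k$ requires a width that is exponential in $k$.

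The obstruction appears on small datasets. Take $d=2$, $k=\lceil C_*M^{3/2}\log n\rceil$ and $N=2k+2$ equally spaced inputs. The Gram matrix of a kernel $G$ is circulant, with eigenvalues $N\sum_{j\equiv i\ (\mathrm{mod}\ N)}\lambda_{|j|}[G]$. For $i=k$ and $i=k+1$, only frequencies $|j|\ge k$ occur. For $\Theta_n$, these two eigenvalues sum to at least $N\Lambda_k(n)$. For $\Theta_n^{\le m}$, both have modulus at most $NC_me^{-c_1k/\sqrt M}$. Hence, on $O(M^{3/2}\log n)$ inputs, the corrected Gram matrix captures only a fraction $O_m(n^{-M/2})$ of one of the true eigenvalues.

### 5.2 Analyticity and Dependence on Depth

**Corollary 7.** *Let $y_m$ be the half-width of the largest strip $|\operatorname{Im}t|<y_m$ on which $\Theta^{\{0\}},\dots,\Theta^{\{m\}}$ are all holomorphic. Then $y_m\asymp(m+1)^{-1/2}$. In contrast, for fixed $n\ge2$ and large $k$,*
$$-\log\Lambda_k(n)\asymp(n^{L-3}\log n)^{1/L}\,k^{2/L},$$
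*so $\Theta_n$ is not real-analytic.*

*Proof.* For the strip, take $d=2$. The bound $y_m\ge c/\sqrt M$ follows from (3). Conversely, for any $y<y_m$ we have $|\Lambda_k[\Theta_n^{\le m}]|\le C_{m,y}e^{-yk}$. At $k=\lfloor c_*M^{3/2}\log n\rfloor$, Theorem 6 and (6) bound the same quantity below by $cn^{-M/2}$. Letting $n\to\infty$ gives $y\le1/(2c_*\sqrt M)$.

The last assertion follows from Theorem 2, since analytic periodic functions have exponentially decaying Fourier coefficients. ∎

For a four-layer GeLU network, the exponent is therefore of order $\sqrt k$ at every fixed width $n\ge2$.

An inclusion of reproducing kernel Hilbert spaces forces one sequence of eigenvalues to be bounded by a multiple of the other. So the space of $\Theta_n$ at depth $L$ is not contained in that of any network of depth $3\le L'<L$ and width at least 2. Nor is it contained in that of the infinite-width kernel of any depth $L'\ge3$.

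### 5.3 Absence of Convergence

**Theorem 8.** *Let $L\ge4$. There is no $n_0$ such that $\sum_mn^{-m}\Theta^{\{m\}}$ converges to $\Theta_n$, uniformly in $t$, for every $n\ge n_0$.*

*Proof.* Suppose there is such an integer $n_0$, and let constants depend on it. Then $\|\Theta^{\{m\}}\|_\infty\le Cn_0^m$. So $g_k(\eta)=\sum_m\Lambda_k[\Theta^{\{m\}}]\eta^m$ is holomorphic and bounded by $C$ on $|\eta|\le R=1/(2n_0)$, uniformly in $k$.

For large $k$, interpolate $g_k$ at the points $1/(k+j)$, $1\le j\le J=\lfloor k^{0.6}\rfloor$, and evaluate at $R/10$. By Theorem 2, the values at the nodes are at most $Ce^{-ck^{2/3}}$. The nodes are at least $(2k)^{-2}$ apart, so the Lagrange basis polynomials at $R/10$ are bounded by $(2k)^{2J}$. Hermite's contour formula on $|\eta|=R$ bounds the interpolation error by $C9^{-J}$. Therefore
$$\Lambda_k(20n_0)=g_k(R/10)\le CJ(2k)^{2J}e^{-ck^{2/3}}+C9^{-J}\le Ce^{-k^{0.6}} .$$
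Since $2/L\le1/2$, this contradicts Corollary 7. ∎

## 6 Limitations

Our results concern the mean kernel at initialization, for fixed depth and input dimension. They do not describe the finite-rank NTK of a single network. The eigenvalues missed by the expansion are at most polynomially small in $n$, so there is no conflict with the entrywise agreement found by Guillen et al. (2025). We have not computed the constants. For $L\ge4$, logarithmic factors in the exponent remain undetermined in the window around $k=n^{3/2}$.

## A Proof of Proposition 1

By Cauchy's estimate, every derivative of $\sigma$ of order at least one is bounded on $\mathbb R$. This is the only property of $\sigma$ used here.

Let a dot denote the derivative with respect to the weights in an independent standard Gaussian direction. Then $\Theta_n=\mathbb E[\dot f(x)\dot f(x')]$. Given the earlier layers, the vectors
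$$Y_j^{(\ell)}=\big(z_j^{(\ell)}(x),\,z_j^{(\ell)}(x'),\,\dot z_j^{(\ell)}(x),\,\dot z_j^{(\ell)}(x')\big)$$
are i.i.d. $\mathcal N(0,\Sigma^{(\ell)})$. The covariances satisfy $\Sigma^{(\ell+1)}=n^{-1}\sum_j\Psi(Y_j^{(\ell)})$, where $\Psi=C_W^{(\ell+1)}vv^\top+\tilde v\tilde v^\top$ and
$$v=(\sigma(Y_1),\sigma(Y_2),\sigma'(Y_1)Y_3,\sigma'(Y_2)Y_4),\qquad\tilde v=(0,0,\sigma(Y_1),\sigma(Y_2)).$$
Here $Y_1,\dots,Y_4$ are the coordinates of the argument of $\Psi$. The matrix $\Sigma^{(1)}$ is deterministic and continuous in $t$, and $\Theta_n=\mathbb E\Sigma^{(L)}_{34}$.

Let $\mathcal P$ be the class of functions on the positive semidefinite cone that are smooth up to the boundary and have polynomially bounded derivatives of all orders. Write $\langle\cdot\rangle_\Sigma$ for the Gaussian expectation. The identity $\partial_\Sigma\langle\phi\rangle_\Sigma=\frac12\langle\nabla^2\phi\rangle_\Sigma$ shows that all Gaussian moments of $\Psi$ lie in $\mathcal P$.

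For $G\in\mathcal P$, let $T_nG(\Sigma)=\mathbb E\,G(\bar\Psi)$, where $\bar\Psi$ is the average of $\Psi$ over $n$ independent samples from $\mathcal N(0,\Sigma)$. Expand $G$ around $\langle\Psi\rangle_\Sigma$ to order $2m+1$. The central moments of $\bar\Psi$ are polynomials in $1/n$ with coefficients in $\mathcal P$. By the Cauchy–Schwarz and Marcinkiewicz–Zygmund inequalities, the remainder has expectation at most $C_mn^{-m-1}(1+|\Sigma|)^{C_m}$. Thus
$$T_nG=\sum_{i\le m}n^{-i}G_i+O\big(n^{-m-1}(1+|\Sigma|)^{C_m}\big),\qquad G_i\in\mathcal P .$$
The operator $T_n$ also preserves polynomial bounds, uniformly in $n$. Applying the expansion $L-1$ times, starting from $G(\Sigma)=\Sigma_{34}$, proves the proposition. ∎

## B Proof of Proposition 3

Restrict the network to the circle $x(t)=(\cos t,\sin t,0,\dots,0)$, and let $F(t)=\nabla f(x(t))$. This is an entire periodic function. We bound it on a strip, outside an event of small probability.

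**Lemma B.1.** *Let $g\sim\mathcal N(0,I_n)$ and $b\ge\max\{1,\log n\}$. With probability at least $1-e^{-b}$,*
$$\max_jg_j^2\le Cb\qquad\text{and}\qquad\sum_jg_j^2e^{\eta g_j^2}\le Cn+8be^{8\eta b}\ \ \text{for all }0\le\eta\le\tfrac1{32}.$$

*Proof.* By Markov's inequality, the set $T=\{g:\sum_je^{g_j^2/4}\le3n\}$ has Gaussian measure at least $1/2$. For such a set, Gaussian isoperimetry (Borell, 1975) gives $\mathbb P(\operatorname{dist}(g,T)>s)\le e^{-s^2/2}$. So with the stated probability, $g=g'+g''$ with $g'\in T$ and $|g''|^2\le2b$. Since $g_j'^2\le4\log(3n)$, the first bound follows.

For the second, let $\phi(x)=x^2e^{\eta x^2}$. Then $\phi(g_j)\le\phi(2g_j')+\phi(2g_j'')$. We have $\phi(2g_j')\le32e^{g_j'^2/4}$ and $\sum_j\phi(2g_j'')\le8be^{8\eta b}$. ∎

In Steps 1 to 3, assume $B\ge\max\{1,\log n\}$ and write $r=r(B)$.

**Step 1: one complex input.** Let $A\ge1$ be a constant chosen below, and put
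$$b=AB,\qquad y^2=\frac{\delta r}{B(1+B/n)^{L-3}} .$$
Here $\delta\in(0,1)$ will be small depending on $A$. Note that $y\le1$. We claim that for each fixed $t$ with $|\operatorname{Im}t|\le y$,
$$\mathbb P\Big(\max_{\ell\le L-1}\max_j|\operatorname{Im}z_j^{(\ell)}(t)|^2>B\Big)\le Le^{-AB}.\tag{7}$$

Set $u_\ell=bC_W^{(\ell)}|\operatorname{Im}a^{(\ell-1)}(t)|^2$. The weights are real, so given the earlier layers, $\operatorname{Im}z^{(\ell)}(t)=\sqrt{u_\ell/b}\;g$ with $g$ standard Gaussian. Condition (G) gives $|\operatorname{Im}\sigma(u+iv)|\le\beta|v|e^{\beta v^2}$. Apply Lemma B.1 in each layer with $\eta=2\beta u_\ell/b$. Outside an event of probability $Le^{-b}$, we obtain
$$\max_j|\operatorname{Im}z_j^{(\ell)}|^2\le Cu_\ell,\qquad u_{\ell+1}\le CAu_\ell\Big(1+\frac Bne^{16\beta u_\ell}\Big),\tag{8}$$
where the second bound requires $2\beta u_\ell/b\le1/32$.

We show by induction that
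$$u_\ell\le C_A\delta r(1+B/n)^{\ell+2-L}\qquad(1\le\ell\le L-2).\tag{9}$$
Since $r\le B$, this also ensures the requirement in (8) for small $\delta$. The case $\ell=1$ holds because $|\operatorname{Im}x(t)|\le\sinh y$.

Suppose (9) holds for some $\ell\le L-3$, so that $L\ge4$. For small $\delta$, we have $16\beta u_\ell\le r/(1+B/n)$. This is at most $1+\log(n/B)$ when $B\le n$, and at most 1 when $B>n$. In both cases the bracket in (8) is at most $C(1+B/n)$. This proves (9) for $\ell+1$.

Finally, (9) gives $16\beta u_{L-2}\le\frac12\log n$ for small $\delta$. Hence
$$u_{L-1}\le C_A\delta(\log n)(1+B/\sqrt n)\le C_A\delta B .$$
All $u_\ell$ are now at most $C_A\delta B$, and (7) follows from (8) for small $\delta$.

**Step 2: the whole strip.** Except with probability $C_Ae^{-AB}$, all weights have modulus at most $e^B$. Since $n\le e^B$, the weight matrices then have operator norm at most $Ce^{2B}$.

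Suppose that all hidden preactivations satisfy $|\operatorname{Im}z_j^{(\ell)}(t_0)|\le\sqrt B$ at a point $t_0$ of the strip. We have $|\sigma'|\le\beta e^{4\beta B}$ on $|\operatorname{Im}z|\le2\sqrt B$. Induction over the layers therefore gives
$$|z^{(\ell)}(t)-z^{(\ell)}(t_0)|\le e^{CB}|t-t_0|\le1\qquad\text{for }|t-t_0|\le e^{-C_0B},$$
with $C_0$ independent of $A$.

Apply (7) on an $e^{-C_0B}$-net of the rectangle $[0,2\pi]\times[-y,y]$. Outside an event $\mathcal B$ of probability $C_Ae^{(2C_0-A)B}$, the weights are bounded as above and all hidden preactivations have imaginary part at most $2\sqrt B$ throughout the strip. The forward and backward passes then give $|F|\le e^{C_1B}$ on the strip.

**Step 3: Fourier coefficients.** The Fourier coefficients of $\Theta_n$ are $\gamma_j=\mathbb E|\widehat F(j)|^2$. Off $\mathcal B$, Parseval's identity on the lines $\operatorname{Im}t=\pm y$ gives
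$$\sum_{|j|\ge k}|\widehat F(j)|^2\le2e^{2C_1B-2ky}.$$
For real $t$, $|F(t)|$ is bounded by a fixed polynomial in the norms of the weight matrices. Hence $\mathbb E|F(t)|^4\le Cn^C\le e^{C_2B}$. Choose $A=2C_0+C_2+2$. By Parseval's identity and Cauchy–Schwarz, $\mathcal B$ contributes at most $Ce^{-B}$ to $\sum_j\gamma_j$.

A polynomial in $\cos t$ of degree below $k$ has $\lambda_k=0$. Therefore
$$\lambda_k(n)\le\sum_{|j|\ge k}\gamma_j\le Ce^{-B}\qquad\text{for }k\ge(C_1+1)B/y .$$
Since $B/y\le C\kappa_+(B)$, this proves the first assertion for $B\ge\max\{1,\log n\}$. If $B\le\sqrt n$, then $r(B)\ge\frac12\log n$. In particular,
$$\lambda_k(n)\le C\exp\big(-c(k^2\log n)^{1/3}\big)\qquad\text{for }C\log n\le k\le\sqrt n .\tag{10}$$

**Step 4: the coefficients.** Let $M=m+1$. Apply Proposition 1 to order $2m$ at the widths $n,2n,\dots,(2m+1)n$. Inverting the resulting Vandermonde system gives
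$$|\lambda_k[\Theta^{\{m\}}]|\le C_m\Big(n^m\max_{1\le i\le2m+1}\lambda_k(in)+n^{-M}\Big).$$
Choose $n=\lceil\exp(\theta k/M^{3/2})\rceil$, where $\theta>0$ is a small constant independent of $m$. For $k$ large depending on $m$, (10) applies at all these widths. The right-hand side is then at most
$$C_m\big(e^{(2\theta-c\theta^{1/3})k/\sqrt M}+e^{-\theta k/\sqrt M}\big).$$
Taking $\theta$ with $c\theta^{1/3}\ge3\theta$ proves (3). The finitely many smaller $k$ are absorbed into $C_m$.

It remains to treat $1\le B<\log n$. By (3) and Proposition 1 with $m=0$, we have $\lambda_k(n)\le Ce^{-ck}+C/n$. This is at most $Ce^{-B}$ for $k\ge CB$. ∎

## C Proof of Proposition 4

High derivatives of a network are sums of many terms that can cancel. We avoid this by viewing them as polynomials in individual Gaussian weights and extracting a single coefficient. Write $[s^p]$ for the $p$-th Taylor coefficient at 0, and put $\Delta_z(s)=\sigma(z+s)-\sigma(z)$.

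### C.1 Taylor Coefficients of Powers of the Activation

**Lemma C.1.** *There is $\rho_0\ge1$ with the following property. For every $\rho\ge\rho_0$ and every integer $q\ge1$, some integer $p\in[cq\rho,Cq\rho]$ satisfies*
$$\big|[s^p]\Delta_z(s)^q\big|\ge\tfrac12\rho^{-p/2}\qquad\text{for all }|z|\le c^p .$$

*Proof.* By (G), $e^{\alpha v^2/2}\le\max_{|s|=v}|\Delta_0(s)|\le e^{2\beta v^2}$ for large $v$. Put $P=q\rho$ and $b_p=|[s^p]\Delta_0^q|\,\rho^{p/2}$. Then $\sum_pb_p\ge e^{\alpha P/2}$.

Fix $\theta\in(0,1)$ with $2\beta\theta^2\le\alpha/8$. Cauchy's estimates at the radii $\theta\sqrt\rho$ and $2\sqrt\rho$ give
$$b_p\le e^{\alpha P/8}\theta^{-p},\qquad b_p\le e^{8\beta P}2^{-p}.$$
So the terms with $p<cP$ sum to at most $Ce^{\alpha P/4}$, and those with $p>CP$ sum to at most 2. If $\rho_0$ is large, some $p\in[cP,CP]$ must have $b_p\ge1$.

For complex $|z|\le1$ and $|s|=\sqrt\rho$, we have $|\Delta_z(s)|\le e^{C\rho}$. Hence $|[s^p]\Delta_z^q|\le C^p\rho^{-p/2}$ on the unit disc. By the Schwarz lemma, this coefficient differs from its value at $z=0$ by at most $2C^p\rho^{-p/2}|z|$. ∎

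The case $q=1$ shows that for every $B\ge1$ there is an integer $p\in[B,CB]$ with
$$|[s^p]\Delta_z|\ge(c/p)^{p/2}\qquad\text{for }|z|\le c^p .\tag{11}$$

### C.2 Growth of the Tangent Vector

Let $D_\ell$ be the distance of $\partial_ta^{(\ell)}(0)$ from the line spanned by $a^{(\ell)}(0)$. Let $\nu_\ell\perp a^{(\ell)}(0)$ be the unit vector in the corresponding direction, chosen arbitrarily if $D_\ell=0$. The next lemma is a layerwise moment estimate of the kind used by Hanin and Nica (2020).

**Lemma C.2.** *For $0\le\ell\le L-2$, there is an event $E_\ell$, determined by the first $\ell$ layers, on which $c\le|a^{(\ell)}(0)|\le C$, and such that for all integers $p\ge1$,*
$$\mathbb E[D_\ell^{2p}1_{E_\ell}]\ge c^p(1+p/n)^{\ell p}.$$

*Proof.* The case $\ell=0$ holds with $D_0=1$. For the inductive step, condition on the first $\ell-1$ layers and assume $E_{\ell-1}$. The vectors $z=z^{(\ell)}(0)$ and $g=W^{(\ell)}\nu_{\ell-1}$ are independent. Each has i.i.d. Gaussian coordinates with variance in $[c,C]$.

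Fix a compact interval $I$ of positive length on which $|\sigma|,|\sigma'|\ge c$. Let $E_\ell$ be the event that $E_{\ell-1}$ holds, that $|z|^2\le Cn$, and that at least $N=\max\{2,\lceil\theta n\rceil\}$ coordinates of $z$ lie in $I$. For a small constant $\theta$, its conditional probability is at least $c$. This follows from Chebyshev's inequality for large $n$, and from positivity of the density for the remaining $n\ge2$. On $E_\ell$ we have $c\le|a^{(\ell)}(0)|\le C$.

Let $\Pi$ be the projection onto $a^{(\ell)}(0)^\perp$, and let $S=\operatorname{diag}\sigma'(z)$. Then $\sqrt n\,D_\ell=|v+D_{\ell-1}\Pi Sg|$ for a vector $v$ that does not depend on $g$. By convexity and the symmetry of $g$,
$$\mathbb E_gD_\ell^{2p}\ge D_{\ell-1}^{2p}\,n^{-p}\,\mathbb E_g|\Pi Sg|^{2p}.$$
The matrix $\Pi S$ is a rank-one perturbation of $S$. On $E_\ell$, it therefore has at least $N-1$ singular values above $c$. The moments of $\chi^2_{N-1}$ give
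$$\mathbb E_g|\Pi Sg|^{2p}\ge c^p\prod_{i=0}^{p-1}(N-1+2i)\ge c^p\max\{(N-1)^p,\,p!\}\ge c^p(n+p)^p .$$
This completes the induction. ∎

### C.3 Extracting a Coefficient

Let $h(t)=\sigma(z_1^{(L-1)}(t))$. On $\mathbb R$, all derivatives of $F$ are polynomially bounded in the weights, so $\mu_p=\mathbb E|F^{(p)}(0)|^2$. The gradient with respect to $W^{(L)}$ is $a^{(L-1)}$. By exchangeability of the neurons,
$$\mu_p\ge p!^2\,\mathbb E([t^p]h)^2 .$$

Fix $\ell\in\{L-2,L-1\}$, and let $R$ be the component along $\nu_{\ell-1}$ of the first row of $W^{(\ell)}$. We can write $h(t)=H(z_1^{(\ell)}(t),t)$, where $H$ does not depend on $R$. The variable $R$ enters $z_1^{(\ell)}(t)$ only through a summand $R\,(D_{\ell-1}t+O(t^2))$. Hence $[t^p]h$ is a polynomial in $R$ of degree at most $p$. Its coefficient of $R^p$ is $D_{\ell-1}^pQ$, where
$$Q=[s^p]H(z+s,0),\qquad z=z_1^{(\ell)}(0).$$
Projecting onto the $p$-th Hermite polynomial in $R$ gives $\mathbb E_R([t^p]h)^2\ge p!\,(C_W^{(\ell)})^pD_{\ell-1}^{2p}Q^2$. Thus
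$$\mu_p\ge c^pp^{3p}\,\mathbb E[D_{\ell-1}^{2p}Q^21_{E_{\ell-1}}].\tag{12}$$

Put $\rho=\rho_0+\log n$, so that $\rho\asymp\log n$.

**The case $B\le\rho$.** Take $\ell=L-1$, so that $Q=[s^p]\Delta_z$, and choose $p$ as in (11). On $E_{L-2}$, the conditional probability of $|z|\le c^p$ is at least $e^{-Cp}$. Then (12) and Lemma C.2 give $\mu_p\ge(cp)^{2p}$. This suffices because $\kappa(B)\le CB$ in this range.

**The case $B>\rho$.** Take $\ell=L-2$. By (11), there is an integer $q\asymp B/\rho$ such that
$$|[s^q]\Delta_\zeta|\ge(c/q)^{q/2}\qquad\text{for }|\zeta|\le c^q .$$
Let $p\asymp q\rho$ be given by Lemma C.1. Choosing $q$ above a sufficiently large multiple of $B/\rho$ ensures $B\le p\le CB$. We also have $q\le p$, because $\Delta_z^q$ vanishes to order at least $q$.

Define
$$w=W^{(L-1)}_{11},\qquad\xi=\sum_{j\ge2}W^{(L-1)}_{1j}a_j^{(L-2)}(0),\qquad\zeta=\xi+w\sigma(z)/\sqrt n .$$
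Then $H(z+s,0)=\sigma(\zeta+w\Delta_z(s)/\sqrt n)$, and so
$$Q=\sum_{i=1}^p\Big(\frac w{\sqrt n}\Big)^i\,\big([s^i]\Delta_\zeta\big)\,\big([s^p]\Delta_z^i\big).\tag{13}$$

Condition on the first $L-3$ layers and on the rows $j\ge2$ of $W^{(L-2)}$. Then $z$, $w$ and $\xi$ are independent centered Gaussians. On $E_{L-3}$, the first two have variance in $[c,C]$. With probability at least $c$ over those rows, so does $\xi$, by the argument used for $E_\ell$ in Lemma C.2.

On this event, consider the change of variables $(z,w,\xi)\mapsto(z,w,\zeta)$, which has Jacobian 1. The density of $(z,w,\zeta)$ is at least $e^{-Cp}$ on the box
$$|z|\le c^p,\qquad|\zeta|\le c^p,\qquad|w|\le\sqrt q .$$
Fix $z$ and $\zeta$ in this box, and regard (13) as a polynomial in $w/\sqrt q$. Since $q\log n\le q\rho\le Cp$, its $q$-th coefficient has modulus at least
$$(q/n)^{q/2}\,(c/q)^{q/2}\cdot\tfrac12\rho^{-p/2}\ge(c/\rho)^{p/2}.$$
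Each coefficient of a polynomial of degree at most $p$ is bounded by $C^p$ times its $L^2[-1,1]$ norm, as one sees by expanding in Legendre polynomials. Integrating over the box and then over the rows, we find that on $E_{L-3}$,
$$\mathbb E[Q^2\mid\text{first }L-3\text{ layers}]\ge(c/\rho)^p .$$
With (12) and Lemma C.2, this yields
$$\mu_p\ge\Big(\frac{c\,p^3(1+p/n)^{L-3}}{\log n}\Big)^p\ge(c\kappa(B))^{2p},$$
where the last step uses $p\ge B>\log n$. ∎

## D Proof of Theorem 5

Each of the three activations is holomorphic with bounded derivative on $|\operatorname{Im}z|\le1$. Proposition 1 and Lemma C.2 therefore remain valid. We prove the first assertion of Proposition 3, and Proposition 4, with
$$\kappa(B)^2=\kappa_+(B)^2=B^3(1+B/n)^{L-2}.$$
This function satisfies (4) and $\kappa(\psi')\asymp k$. The proof of Theorem 2 then gives the result, with no window.

**Upper bound.** Let $B\ge\max\{1,\log n\}$, and take $y^2=\delta/(B(1+B/n)^{L-2})$ in Appendix B. On the strip $|v|\le1$ we have $|\operatorname{Im}\sigma(u+iv)|\le C|v|$. So, while the preactivations stay in this strip, Lemma B.1 with $\eta=0$ replaces the recursion in (8) by
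$$u_{\ell+1}\le CAu_\ell(1+B/n).$$
By induction, $u_\ell\le C_A\delta$ for all $\ell\le L-1$. For small $\delta$, the imaginary parts at the net points are therefore at most $1/2$. Enlarging $C_0$ keeps them at most 1 on the whole strip $|\operatorname{Im}t|\le y$, where $F$ is then holomorphic. Step 3 is unchanged.

For $1\le B<\log n$, apply this bound at the width $n'=\lfloor e^B\rfloor$. It gives $\lambda_k(n')\le Ce^{-B}$ for $k\ge CB^{3/2}$. Proposition 1 gives $|\lambda_k(n)-\lambda_k(n')|\le Ce^{-B}$, so the same bound holds at width $n$.

**Lower bound.** The Taylor coefficient of tanh of odd order $p$ has modulus $2(2/\pi)^{p+1}\sum_{j\ge0}(2j+1)^{-p-1}\ge c^p$. The sigmoid is $(1+\tanh(z/2))/2$, and Swish is $z$ times the sigmoid. In each case, some integer $p\in[B,B+2]$ satisfies $|[s^p]\Delta_0|\ge c^p$. By Cauchy's estimate, half of this bound persists for $|z|\le e^{-Cp}$. Now (12) with $\ell=L-1$ and Lemma C.2 give
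$$\mu_p\ge c^pp^{3p}(1+p/n)^{(L-2)p}\ge(c\kappa(B))^{2p}.\qquad∎$$
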